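# On the Quadratic Decay Constant of the Information Rate Function and Linear Forms in Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mutual information across a discrete memoryless channel falls short of the capacity by at least a constant times the squared distance to the capacity-achieving input distributions. We ask how small this constant can be when the transition probabilities are rational, and find that the answer is number-theoretic. For a fixed common denominator, the constant is at worst exponentially small in the number of inputs, and this order is attained for suitable denominators. Taken over all denominators, this bound is equivalent, by elementary arguments, to the Baker–Feldman theorem on linear forms in logarithms of integers. For general rational channels, the logarithm of the inverse constant is polynomially bounded in the description length if and only if the same is true of nonzero linear forms in logarithms. The latter statement is open, and follows from Baker's refinement of the abc conjecture. We also show that approximating a capacity-achieving input distribution, or the dispersion, of a rational channel is polynomial-time equivalent to finding the sign of such a form. The last two equivalences already hold for channels with four inputs.

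## I. Background

Let $W$ be a discrete memoryless channel between finite sets $\mathcal X$ and $\mathcal Y$, viewed as a stochastic matrix with rows $W_x$. Logarithms are natural, and $\|\cdot\|$ is the $\ell_1$ norm. With $h(x)\triangleq H(W_x)$, the *information rate function* is
$$I_W(p)=H(pW)-\langle h,p\rangle,\qquad p\in\mathcal P(\mathcal X).\tag{1}$$
Its maximum is the capacity $C$. We write $\Pi$ for the set of maximizers, $q^\star$ for their common output distribution, and $\Delta(p)\triangleq C-I_W(p)$. The *quadratic decay constant* of $W$ is
$$\alpha(W)\triangleq\inf_{p\notin\Pi}\frac{\Delta(p)}{\operatorname{dist}(p,\Pi)^2},\qquad \operatorname{dist}(p,\Pi)\triangleq\min_{p'\in\Pi}\|p-p'\|.$$

The positivity of $\alpha(W)$ is used in the normal approximation of Strassen [2] and of Polyanskiy, Poor and Verdú [3]. Cao and Tomamichel [1] identified gaps in both arguments and gave a complete proof by compactness. They state the inequality in the Euclidean norm, with a constant $\alpha'$, on a neighborhood of $\Pi$ of radius $\mu$. The two formulations carry essentially the same information. One may always take $\alpha'=\alpha(W)$, and by concavity every valid pair with $\mu\le1$ satisfies $\alpha'\mu\le2|\mathcal X|\,\alpha(W)$.

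Compactness leaves the size of the constant open. Cheng and Nakiboğlu [4] obtained explicit constants and characterized the slowest local decay. Their expressions involve $q^\star$ and the cones attached to $\Pi$, and so refer to the solution of the capacity problem. Our question is an a priori one: *how small can $\alpha(W)$ be for a channel with a short description?* This determines how accurately one must maximize $I_W$ to be sure of being close to $\Pi$.

We begin with a bound that can be read from the matrix. A *circuit* is a nonzero vector $v$ with $vW=0$ whose support is minimal among such vectors. Up to scaling, there are finitely many circuits. Define
$$K\triangleq\max\left\{\frac{\|u\|}{\|uW\|}: u\neq0,\ (W_x)_{x\in\operatorname{supp}u}\text{ linearly independent}\right\},$$
$$\delta\triangleq\min\left\{\frac{|\langle h,v\rangle|}{\|v\|}: v\text{ a circuit},\ \langle h,v\rangle\ne0\right\},$$
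where a minimum or infimum over the empty set is $\infty$.

**Theorem 1.** *For every channel $W$ and every $p\in\mathcal P(\mathcal X)$,*
$$\operatorname{dist}(p,\Pi)\le K\sqrt{2\Delta(p)}+\frac{\Delta(p)}{\delta},\qquad\text{and}\qquad \frac1{\alpha(W)}\le 2K^2+\frac2\delta .$$

The ingredients of this bound are known. The use of Topsøe's identity with Pinsker's inequality follows [4]. Quadratic growth for functions shaped like (1) can be derived from Hoffman's error bound [5], as in [6]. Our circuit argument is the proximity argument of linear and integer programming [7]. The purpose of the formulation above is to isolate $\delta$, through which the arithmetic enters.

We say that $W$ has *denominator* $N\geq2$ if $N$ and all entries of $NW$ are integers. A *form* is an expression
$$\Lambda=b_1\log a_1+\dots+b_m\log a_m$$
with integers $a_i\ge2$ and $b_i$. Suppose that $\Lambda\neq0$, and let $B=\max_i|b_i|$. The Baker–Feldman theorem [8] states that $|\Lambda|\ge(2B)^{-\kappa}$, where $\kappa$ depends only on $a_1,\dots,a_m$. We use Matveev's version [9, Cor. 2.3]: for an absolute constant $c_0\geq 2$,
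$$\log\frac1{|\Lambda|}\le c_0^{\,m}\,\log(eB)\prod_{i=1}^m\log a_i.\tag{2}$$

Our first main result concerns channels with a fixed denominator.

**Theorem 2.**

*(a) Let $W$ have denominator $N$ and rank $r$. Let $k$ be the smaller of $|\mathcal Y|(|\mathcal Y|+1)$ and the number of distinct entries of $W$. Then, for an absolute constant $c$,*
$$\log\frac1{\alpha(W)}\le r\,(c\log N)^{k+1}.$$
*In particular, for every $N$ there is a constant $c_N$ such that*
$$\alpha(W)\ge e^{-c_N|\mathcal X|}\quad\text{for all }W\text{ with denominator }N.\tag{3}$$

*(b) For all integers $a_1,\dots,a_m\ge2$ there is an $N$ with the following property. For every $n\ge2$ and every nonzero form $\Lambda=\sum_ib_i\log a_i$ with $|b_i|<2^n$, some channel with $4n$ inputs and denominator $N$ satisfies*
$$\alpha(W)\le n^22^{-n}|\Lambda|.$$

Taking $\Lambda=\log2$ in (b) shows that the exponential order in (3) is optimal whenever $N$ is a multiple of a certain absolute constant. Moreover, the proof of (b) uses no transcendence theory. Applying it with $n=\lfloor\log_2B\rfloor+2$ and then invoking (3) gives $|\Lambda|\ge(2B)^{-\kappa}$. Thus (3), an inequality about mutual information, is an equivalent form of the Baker–Feldman theorem for logarithms of integers.

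For unrestricted denominators, we say that a channel has *size at most $s$* if $|\mathcal X|,|\mathcal Y|\le s$ and it has a denominator $N\le2^s$. A form has *size at most $s$* if $m\le s$ and all $a_i,|b_i|\le2^s$. Both notions are polynomially related to the binary description length. Let $A(s)$ be the maximum of $\log(1/\alpha(W))$ over channels of size at most $s$. Let $L(s)$ be the maximum of $\log(1/|\Lambda|)$ over nonzero forms of size at most $s$.

**Theorem 3.** *There is an absolute constant $c$ such that, for all integers $s\ge2$,*
$$A(s)\le L(3s^2)+cs^2\qquad\text{and}\qquad L(s)\le A(cs^3).$$
*Hence $A$ is polynomially bounded if and only if $L$ is. The second inequality remains true when $A$ is restricted to channels with four inputs. In contrast, channels with at most three inputs and denominator $N$ satisfy $\alpha(W)\ge N^{-6}/20$.*

To our knowledge, no subexponential bound on $L$ is known. A polynomial bound follows from the Lang–Waldschmidt conjecture, and also from Baker's refinement of the abc conjecture (see [10, Sec. 3]). We do not settle the growth of $L$. The equivalence in Theorem 3 is unconditional.

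The same obstruction governs computation. Boche, Schaefer and Poor [11] showed that no algorithm approximates capacity-achieving inputs when the entries of $W$ are supplied as computable reals. For rational entries written in binary, we identify the complexity of the problem. Recall that the *dispersions* $V_{\min}$ and $V_{\max}$ are the extreme values, over $p\in\Pi$, of the variance of $\log(W(Y|X)/q^\star(Y))$ with $X\sim p$ [3].

**Theorem 4.** *For channels with rational entries, the following problems are equivalent under polynomial-time Turing reductions.*

1. *Given a form, find its sign.*
2. *Given $W$, find a rational distribution $p$ with $\operatorname{dist}(p,\Pi)<1$.*
3. *Given $W$, find $V_{\min}$ to within $1/20$.*
4. *Given $W$ and an integer $t\geq1$ in unary, find $V_{\min}$ and $V_{\max}$ to within $2^{-t}$, together with rational inequalities describing a polytope in $\mathcal P(\mathcal X)$ within Hausdorff distance $2^{-t}$ of $\Pi$.*

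*The equivalence persists when 2) and 3) are restricted to four inputs. Problem 4) is solvable in polynomial time, unconditionally, if either $|\mathcal Y|$ or the number of distinct entries of $W$ is bounded.*

Problem 1) is the comparison of products of powers studied by Etessami, Stewart and Yannakakis [10]. They showed that it is solvable in polynomial time under either of the conjectures above.

## II. Lower bounds on the constant

In this section we prove Theorem 1 and the lower bounds on $\alpha(W)$ in Theorems 2 and 3. The argument has three steps.

1. Split the displacement from $\Pi$ into circuits and a remainder that is controlled by the output distribution.
2. Observe that $I_W$ is linear along a circuit, with a slope that does not involve $q^\star$. Circuits of slope zero do not occur if we start from the nearest point of $\Pi$.
3. For a rational channel, write each slope in terms of a form.

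We first treat Step 1). A vector *conforms* to $z$ if each of its nonzero entries has the same sign as the corresponding entry of $z$.

**Lemma 5.** *For $p,p'\in\mathcal P(\mathcal X)$, one can write*
$$p-p'=u+v_1+\dots+v_l,$$
*where the $v_i$ are circuits, $\|u\|\le K\|pW-p'W\|$, and all summands conform to $p-p'$. The norms of the summands add up to $\|p-p'\|$. For each summand $d$, both $p'+d$ and $p-d$ are distributions.*

*Proof.* Every vector in a subspace of a real coordinate space is a sum of vectors of minimal support in that subspace, each conforming to it [12]. Put $z=p-p'$, and apply this to $(z,1)$ in the subspace $\{(y,t):yW=t\,zW\}$.

The summands with $t=0$ give the circuits $v_i$. The others have the form $(u_j,t_j)$ with $t_j>0$ and $\sum_jt_j=1$. The rows indexed by $\operatorname{supp}u_j$ are independent, since a dependence would give a vector $(v,0)$ of strictly smaller support. Hence $\|u_j\|\le Kt_j\|zW\|$, and we take $u=\sum_ju_j$.

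Since $W$ is stochastic and the entries of $zW$ sum to zero, the entries of every summand sum to zero. The remaining claims follow from conformity. ∎

*Proof of Theorem 1.* We use Topsøe's identity (see [4]),
$$\Delta(p)=E(p)+D(pW\|q^\star),\qquad E(p)\triangleq C-\sum_xp(x)D(W_x\|q^\star).\tag{4}$$
The function $E$ is affine, nonnegative on $\mathcal P(\mathcal X)$, and zero on $\Pi$. Let $p'\in\Pi$ be nearest to $p$, and decompose $p-p'$ as in Lemma 5.

Firstly, $(p'+v_i)W=q^\star$. By (1) and (4),
$$E(p'+v_i)=\Delta(p'+v_i)=\langle h,v_i\rangle\ge0.$$
If this number were zero, then $p'+v_i$ would be a point of $\Pi$ strictly nearer to $p$. Therefore $\langle h,v_i\rangle\ge\delta\|v_i\|$. If $\delta=\infty$, no circuits occur, and the corresponding terms below are omitted.

Secondly, put $\nu=\sum_i\|v_i\|$. Since $E$ is affine and $E(p')=0$,
$$E(p)=E(p'+u)+\sum_iE(p'+v_i)\ge\delta\nu.$$
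Pinsker's inequality and Lemma 5 now give
$$\Delta(p)\ge\delta\nu+\frac{\|u\|^2}{2K^2}.$$

Finally, $\operatorname{dist}(p,\Pi)=\|u\|+\nu$, which proves the first claim. Since $\nu\le2$, the Cauchy–Schwarz inequality gives
$$(\|u\|+\nu)^2\le\Big(2K^2+\frac2\delta\Big)\Big(\frac{\|u\|^2}{2K^2}+\frac{\delta\nu^2}{2}\Big)\le\Big(2K^2+\frac2\delta\Big)\Delta(p).\qquad∎$$

*Proof of Theorem 2(a).* Let $M=NW$. Its rows are nonnegative and sum to $N$, so every $j\times j$ minor is an integer of modulus at most $N^j$.

Suppose that $u$ is supported on $j\le r$ independent rows. Choose $j$ columns that form an invertible submatrix of $M$ with these rows. The entries of its inverse have modulus at most $N^{j-1}$. Solving for $u$ gives
$$K\le rN^r\le N^{2r}.$$

By Cramer's rule, every circuit can be scaled so that its nonzero entries are signed minors of $M$. There are at most $r+1$ such entries, so this integer vector satisfies
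$$N\|v\|\le(r+1)N^{r+1}\le N^{3r}.\tag{5}$$
Because $\sum_xv(x)=0$, we have
$$\Lambda_v\triangleq-N\langle h,v\rangle=\sum_{x,y:\,M_{xy}\ge2}v(x)M_{xy}\log M_{xy}.$$
After collecting terms, this is a form with at most $k$ terms. Its bases are at most $N$, and its coefficients have modulus at most $N^{3r}$.

Let $\lambda$ be the least nonzero value of $|\Lambda_v|$ over these scaled circuits. Then $\delta\ge\lambda N^{-3r}$, and Theorem 1 gives
$$\frac1{\alpha(W)}\le2N^{4r}+\frac{2N^{3r}}{\lambda}.\tag{6}$$
By (2), $\log(1/\lambda)\le(c_0\log N)^k(1+3r\log N)$. This proves the first bound. Inequality (3) follows from $k\le N+1$ and $r\le|\mathcal X|$. It also follows directly from (6) and the Baker–Feldman theorem for the bases $2,\dots,N$. ∎

*Proof of the first and last claims of Theorem 3.* If $W$ has size at most $s$, then each $\Lambda_v$ has size at most $3s^2$. Thus (6) gives $A(s)\le L(3s^2)+cs^2$.

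Now suppose that $|\mathcal X|\le3$. A circuit on two letters corresponds to two equal rows, and has slope zero. A circuit on three letters, scaled to norm $2$, expresses a relation $W_0=tW_1+(1-t)W_2$ between distinct rows, with $0<t<1$. Distinct rows are at distance at least $2/N$. By Pinsker's inequality,
$$|\langle h,v\rangle|=tD(W_1\|W_0)+(1-t)D(W_2\|W_0)\ge2/N^2.$$
Hence $\delta\ge N^{-2}$. Since $K\le3N^3$, Theorem 1 gives $1/\alpha(W)\le20N^6$. ∎

## III. Channels built from linear forms

A circuit of small slope does not by itself make $\alpha(W)$ small. The circuit might use letters that are far from optimal, or the simplex might leave little room to move along it. We therefore construct channels in which a prescribed form gives the slope along a long, nearly optimal segment.

Both constructions represent logarithms using the binary entropy function $h_2$.

**Lemma 6.** *For every integer $a\ge2$, one can compute in polynomial time an expansion*
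$$\log a=\sum_{l=1}^{J}w_l\,h_2(1/d_l),\qquad J\le2\log_2a.$$
*Here $d_l\in\{2,\dots,a\}$, $w_1=1$, and each $w_l\in(0,1]$ is an integer multiple of $1/(d_1\cdots d_J)$.*

*Proof.* For even $a$, use $\log a=h_2(1/2)+\log(a/2)$. For odd $a\geq 3$, use
$$\log a=h_2(1/a)+(1-1/a)\log(a-1).$$
Repeat until the argument of the remaining logarithm is $1$. Every odd step is followed by a halving. ∎

### A. Four inputs

**Lemma 7.** *From a nonzero form $\Lambda$ of size at most $s$, one can construct in polynomial time a channel of size $O(s^3)$ with input set $\{0,1\}^2$ and $\alpha(W)\le|\Lambda|$. Moreover, with $p_\sigma$ uniform on $\{\sigma\}\times\{0,1\}$,*

- *if $\Lambda<0$, then $\Pi=\{p_0\}$ and $V_{\min}<0.062$;*
- *if $\Lambda>0$, then $\Pi=\{p_1\}$ and $V_{\min}>0.173$.*

*Proof.* The channel draws a state $\omega$ from a distribution $\pi$. Each state carries two crossover probabilities $(\theta_{0,\omega},\theta_{1,\omega})$. On input $(\sigma,\xi)$, the output is $(\omega,y_0,y_1)$. The bit $y_\sigma$ is $\xi$ flipped with probability $\theta_{\sigma,\omega}$, and $y_{1-\sigma}$ is an independent uniform bit.

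Both $p_0$ and $p_1$ induce the output distribution $q(\omega,y_0,y_1)=\pi(\omega)/4$. Consequently,
$$I_W(p)=\sum_{\sigma,\xi}p(\sigma,\xi)\,C_\sigma-D(pW\|q),\qquad C_\sigma\triangleq\log2-\sum_\omega\pi(\omega)h_2(\theta_{\sigma,\omega}).\tag{7}$$

Firstly, we choose the states. Let $\eta=1/(2000s^22^s)$. For each $i$ with $b_i\neq0$ and each term $w\,h_2(1/d)$ in the expansion of $\log a_i$, introduce a state of probability $\eta|b_i|w$. Its crossover pair is $(1/d,0)$ if $b_i>0$, and $(0,1/d)$ if $b_i<0$. These states have total probability $\rho\le10^{-3}$.

Divide the remaining probability equally among seven further states, with
$$\theta_0=\big(0,\tfrac12,\tfrac12,\tfrac12,\tfrac12,\tfrac12,\tfrac12\big),\qquad\theta_1=\big(\tfrac13,\tfrac13,\tfrac13,\tfrac14,\tfrac14,\tfrac14,\tfrac14\big).$$
There are $O(s^2)$ states. The product of all the integers $d$ is at most $2^{2s^3}$, so the channel has a denominator $2^{O(s^3)}$.

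Secondly, $3h_2(1/3)+4h_2(1/4)=6\log2$. The seven states therefore contribute equally to $C_0$ and $C_1$, and
$$C_1-C_0=\eta\Lambda.$$
Let $\sigma$ index the larger of these two numbers. Then $C_\sigma>0$, so the two rows with first coordinate $\sigma$ are distinct. By (7), $\Pi=\{p_\sigma\}$. The distribution $p_{1-\sigma}$ is at distance $2$ from $\Pi$ and has $\Delta(p_{1-\sigma})=\eta|\Lambda|$. Hence $\alpha(W)\le\eta|\Lambda|/4$.

Finally, in a state with crossover probability $\theta$, the information density equals $\log(2-2\theta)$ with probability $1-\theta$, and $\log(2\theta)$ with probability $\theta$. Over the seven states alone, its variance is $\frac6{49}\log^22=0.0588\ldots$ for $\sigma=0$. For $\sigma=1$ it is
$$\tfrac27\log^2\tfrac43+\tfrac47\log^2\tfrac32+\tfrac6{49}\log^22=0.1764\ldots$$
In every state, the first two moments lie in $[0,1]$. Including the other states thus changes either variance by at most $3\rho\le0.003$. ∎

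Lemma 7 gives $L(s)\le A(cs^3)$ with four-input channels, which completes the proof of Theorem 3.

### B. A fixed denominator

With a fixed denominator, large coefficients $b_i$ cannot be stored in the transition probabilities. Instead, we store their binary digits along a circuit whose entries decrease geometrically.

Fix $n\ge2$. Let $U$ be the channel with inputs $(j,\sigma)$ for $1\le j\le n$ and $\sigma=\pm1$. Its outputs are $(j,\sigma)$ for $0\le j\le n$, where we identify $(0,1)$ with $(0,-1)$ and $(n,1)$ with $(n,-1)$. The input $(j,\sigma)$ produces $(j-1,\sigma)$ with probability $2/3$, and $(j,\sigma)$ with probability $1/3$.

The solutions of $vU=0$ are the multiples of
$$v(j,\sigma)\triangleq\sigma(-1/2)^{j-1},\qquad 2\le\|v\|\le4.$$

**Lemma 8.** *Let $\|g\|_\infty\le1/300$ and $\langle g,v\rangle\ne0$. Then $G(p)\triangleq I_U(p)+\langle g,p\rangle$ has a unique maximizer $p^\circ$. Furthermore, some distribution $p$ satisfies*
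$$\|p-p^\circ\|\ge\frac1{4n},\qquad G(p^\circ)-G(p)\le|\langle g,v\rangle|.$$

*Proof.* By strict concavity of the entropy, any two maximizers have the same output distribution. They thus differ by a multiple of $v$. Since $G$ has nonzero slope along $v$, the maximizer is unique.

Obtain $g'$ from $g$ by subtracting $\langle g,v\rangle$ from the entry $(1,1)$. Then $\langle g',v\rangle=0$ and $\|g'\|_\infty\le1/60$. We shall find a maximizer of $G'(p)\triangleq I_U(p)+\langle g',p\rangle$ whose entries are all at least $1/(8n)$.

Firstly, we prescribe the logarithm of its output distribution, up to an additive constant. For $t\in[0,1/2]$, define
$$z(n,\sigma)=-t,\qquad z(j-1,\sigma)=\tfrac12\big(3g'(j,\sigma)-z(j,\sigma)\big).\tag{8}$$
We have $z(0,1)-z(0,-1)=\frac32\langle g',v\rangle=0$, so $z$ is a function on the output set. Backward induction gives
$$\big|z(j,\sigma)+t(-1/2)^{n-j}\big|\le1/20.$$
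In particular, $e^{z(j,\sigma)}\in[0.83,1.12]$ for $j\le n-2$, and $e^{z(n-1,\sigma)}\in[0.95,1.35]$.

Secondly, we solve for the input. Put
$$f(1,\sigma)=\tfrac14e^{z(0,\sigma)},\qquad f(j+1,\sigma)=\tfrac12\big(e^{z(j,\sigma)}-f(j,\sigma)\big)\quad(1\le j<n).$$
Induction gives $f(j,\sigma)\in[0.15,0.5]$ for $j<n$, and then $f(n,\sigma)\in[0.15,0.6]$. By construction, $3fU=e^z$ at all outputs except possibly the last. There, equality requires
$$f(n,1)+f(n,-1)=e^{-t}.\tag{9}$$
At $t=0$, the left side is at most $e^{0.05}-0.15<1$. At $t=1/2$, it is at least $e^{0.2}-0.5>e^{-1/2}$. By continuity, (9) holds for some $t$, which we now fix.

Thirdly, let $p'=f/\|f\|$. Its entries are at least $1/(8n)$, and $p'U$ is proportional to $e^z$. All rows of $U$ have the same entropy. Hence, up to a common constant, the partial derivatives of $G'$ at $p'$ are
$$g'(j,\sigma)-\tfrac23z(j-1,\sigma)-\tfrac13z(j,\sigma),$$
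which vanish by (8). By concavity, $p'$ maximizes $G'$. So do the two distributions $p'\pm v/(8n)$, because $G'$ is constant along $v$.

Finally, these two distributions are at least $1/(2n)$ apart. One of them, say $p$, is therefore at least $1/(4n)$ from $p^\circ$. Since $G'(p)\geq G'(p^\circ)$,
$$G(p^\circ)-G(p)\le\langle g,v\rangle\big(p^\circ(1,1)-p(1,1)\big)\le|\langle g,v\rangle|.\qquad∎$$

*Proof of Theorem 2(b).* We realize the linear term in Lemma 8 by transmitting an extra bit.

For each $i$ and each term $w\,h_2(1/d)$ in the expansion of $\log a_i$, introduce a state with label $(i,d)$ and probability $\eta w$. Choose the rational number $\eta>0$ so that these probabilities sum to $1/300$. In particular, $\eta\le1/300$. Give the remaining probability to one unlabeled state. The resulting distribution $\pi$ depends only on $a_1,\dots,a_m$.

Write $b_i=\sum_{j=1}^n\beta_{ij}2^{n-j}$ with $\beta_{ij}\in\{-1,0,1\}$. For an input $x=(j,\sigma)$ of $U$, set
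$$S_x\triangleq\{i:\beta_{ij}=\sigma(-1)^{j-1}\},\qquad g(x)\triangleq-\eta\sum_{i\in S_x}\log a_i.$$
Then $\|g\|_\infty\le1/300$, and
$$\langle g,v\rangle=-\eta\sum_{i,j}\beta_{ij}2^{1-j}\log a_i=-\eta\,2^{1-n}\Lambda\ne0.$$

The channel $W$ has the $4n$ inputs $(x,\xi)$, with $\xi\in\{0,1\}$. It uses one of two branches, each with probability $1/2$, and the branches have disjoint output sets.

- The first branch sends $x$ through $U$.
- The second draws a state from $\pi$ and outputs it together with a noisy copy of $\xi$. The bit is flipped with probability $1/d$ if the state has a label $(i,d)$ with $i\in S_x$. Otherwise it is left unchanged.

Thus $W$ has a denominator that depends only on $a_1,\dots,a_m$.

Let $q$ be the product of $\pi$ and the uniform distribution on a bit. In the second branch, the divergence of the row $(x,\xi)$ from $q$ is $\log2+g(x)$. Hence every input distribution $P$ with $x$-marginal $p$ satisfies
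$$2I_W(P)\le G(p)+\log2,$$
with equality when $\xi$ is uniform and independent of $x$. It follows that every element of $\Pi$ has $x$-marginal $p^\circ$.

Take $p$ from Lemma 8, and let $P$ be its product with a uniform bit. Then $\operatorname{dist}(P,\Pi)\ge1/(4n)$ and $\Delta(P)\le\eta2^{-n}|\Lambda|$. Therefore
$$\alpha(W)\le16\eta\,n^22^{-n}|\Lambda|\le n^22^{-n}|\Lambda|.\qquad∎$$

## IV. Locating the capacity-achieving distributions

To prove Theorem 4, we approximate $q^\star$ and then solve a linear program with cost vector $h$ exactly. Rounding $h$ would not be safe, as it could change the sign of a small slope. We instead adapt the preprocessing method of Frank and Tardos [13] so that it uses only sign queries.

**Lemma 9.** *Given a rational channel and an oracle for Problem 1), one can compute in polynomial time an integer vector $\hat h$ such that $\langle\hat h,v\rangle$ and $\langle h,v\rangle$ have the same sign for every circuit $v$.*

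*Proof.* Put $n=|\mathcal X|$, $B=N^{3r}$ and $T=2^{n^2}(4B)^n$. By (5), it suffices to treat integer vectors with $\|v\|\le B$. We start from $h^{(1)}=Nh$, whose entries are forms.

Suppose that $h^{(j)}\ne0$. Using the oracle, find an entry of largest modulus. This expresses $m_j=\|h^{(j)}\|_\infty$ as a form. By bisection, find a rational vector $w$ with
$$\|w-h^{(j)}/m_j\|_\infty\le1/(4BT).$$
Simultaneous Diophantine approximation [14, Prop. 1.39] gives, in polynomial time, an integer $1\le t_j\le T$ and an integer vector $g^{(j)}$ with $\|t_jw-g^{(j)}\|_\infty\le1/(4B)$. Define
$$h^{(j+1)}\triangleq t_jh^{(j)}-m_jg^{(j)}.$$
Then $\|h^{(j+1)}\|_\infty\le m_j/(2B)$ and $\|g^{(j)}\|_\infty\le T$.

Wherever $h^{(j)}/m_j$ equals $0$ or $\pm1$, the entry of $h^{(j+1)}/m_j$ is an integer of modulus less than $1$, and hence zero. The support therefore shrinks, and we reach the zero vector in at most $n$ rounds. Each round multiplies the largest coefficient of the forms by at most $2T$. All queries thus have polynomial size.

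For an integer vector with $\|v\|\le B$, we have $|\langle h^{(j+1)},v\rangle|\le m_j/2$. Hence $\langle h^{(j)},v\rangle$ has the sign of $\langle g^{(j)},v\rangle$ if that integer is nonzero. Otherwise it has the sign of $\langle h^{(j+1)},v\rangle$. Since $|\langle g^{(j)},v\rangle|\le BT$, the vector $\hat h=\sum_j(4BT)^{n-j}g^{(j)}$ has the required property. ∎

*Proof of Theorem 4.* A solution of 4) gives solutions of 2) and 3). To reduce 1) to either of these, first test whether $\Lambda=0$, which takes polynomial time [10, Prop. 2.1]. If $\Lambda\neq0$, construct the channel of Lemma 7. Since $\|p_0-p_1\|=2$, a solution of 2) reveals the sign. So does a solution of 3), since $0.173-0.062>2/20$.

It remains to reduce 4) to 1). Let $W$ have size at most $s$, and let $\epsilon\in(0,1)$ be a rational accuracy parameter.

Firstly, $I_W$ is concave, can be evaluated to any given number of bits in polynomial time, and has the usual explicit modulus of continuity of the entropy. The ellipsoid method [15, Sec. 4.3] therefore finds a rational distribution $\tilde p$ with $\Delta(\tilde p)\le\epsilon^2/2$, in time polynomial in $s$ and $\log(1/\epsilon)$. By (4) and Pinsker's inequality, $q=\tilde pW$ satisfies $\|q-q^\star\|\le\epsilon$.

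Secondly, for an attainable output distribution $q'$, let $F(q')$ be the set of minimizers of $\langle h,p\rangle$ over $\{p\ge0:pW=q'\}$. By (1), $\Pi=F(q^\star)$.

Take $p\in F(q)$ and a nearest point $p'\in F(q^\star)$, and apply Lemma 5. If a circuit $v_i$ occurred, comparing $p$ with $p-v_i$ would give $\langle h,v_i\rangle\le0$. Then $p'+v_i$ would be a point of $F(q^\star)$ nearer to $p$. Thus no circuit occurs, and $\|p-p'\|\le K\epsilon$. The same argument applies with $q$ and $q^\star$ exchanged. Hence $F(q)$ is within Hausdorff distance $K\epsilon$ of $\Pi$.

Thirdly, by Lemma 5, a feasible $p$ lies in $F(q)$ exactly when $\langle h,v\rangle\ge0$ for every circuit with $p+v\ge0$. Replacing $h$ by the vector $\hat h$ of Lemma 9 therefore leaves $F(q)$ unchanged. Rational linear programming now gives a description of $F(q)$.

Finally, we treat the dispersions. Set
$$\gamma(x)\triangleq\sum_yW(y|x)\log^2\frac{W(y|x)}{q(y)+\epsilon},\qquad 0\le\gamma(x)\le\Gamma\triangleq\log^2\frac{2N}\epsilon.$$
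For $p\in\Pi$, let $V(p)$ be the variance in the definition of the dispersions. We have $q^\star\le q+\epsilon\le q^\star+2\epsilon$ entrywise, and $\log^2(1+u)\le u$ for $u\ge0$. The triangle inequality in $L^2$ gives
$$\Big(\sqrt{\langle\gamma,p\rangle}-\sqrt{V(p)+C^2}\Big)^2\le\sum_{y:\,q^\star(y)>0}q^\star(y)\log^2\frac{q(y)+\epsilon}{q^\star(y)}\le2\epsilon|\mathcal Y|.$$
The extreme values of $\langle\gamma,p\rangle$ over $F(q)$ and over $\Pi$ differ by at most $\Gamma K\epsilon$. Those over $F(q)$ can be approximated by linear programming after rounding $\gamma$, and $I_W(\tilde p)$ approximates $C$. Since $K\le2^{2s^2}$, all errors are below $2^{-t}$ for a choice of $\log(1/\epsilon)$ that is polynomial in $s$ and $t$. This proves the equivalence.

For the unconditional statement, note that (2) allows the sign of a form with boundedly many distinct bases to be found by numerical evaluation in polynomial time. If $W$ has boundedly many distinct entries, every query in Lemma 9 is of this kind.

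If instead $|\mathcal Y|$ is bounded, we bypass Lemma 9. The polytope $\{p\ge0:pW=q\}$ has polynomially many vertices, each with at most $|\mathcal Y|$ nonzero entries, and we enumerate them. Comparing the costs of two vertices involves at most $2|\mathcal Y|^2$ bases. Then $F(q)$ is the face on which $p$ vanishes outside the union of the supports of the optimal vertices. ∎

## V. Channels with cost constraints

Theorem 1 extends to the linear input constraints considered in [1], with constants that do not depend on the cost levels. Let $\mathcal A\subset\mathbb R^{\mathcal X}$ be finite. For $\ell\in\mathbb R^{\mathcal A}$, put
$$\mathcal P_\ell\triangleq\{p\in\mathcal P(\mathcal X):\langle a,p\rangle\ge\ell_a\text{ for all }a\in\mathcal A\}.$$
When this set is nonempty, let $C_\ell$ and $\Pi_\ell$ be the maximum and the set of maximizers of $I_W$ on it.

**Theorem 10.** *There is an $\alpha>0$, depending only on $W$ and $\mathcal A$, such that*
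$$I_W(p)\le C_\ell-\alpha\operatorname{dist}(p,\Pi_\ell)^2\qquad\text{for all }\ell\text{ and all }p\in\mathcal P_\ell.$$

In particular, one constant serves along the entire capacity–cost curve.

*Proof.* We list the changes to the proof of Theorem 1.

1. Extend each $z\in\mathbb R^{\mathcal X}$ to $\bar z\triangleq(z,(\langle a,z\rangle)_{a\in\mathcal A})$. Define circuits by minimality of $\operatorname{supp}\bar v$ among the nonzero solutions of $vW=0$. There are again finitely many up to scaling, so the corresponding constant $\delta_{\mathcal A}$ is positive.

2. Call $u$ *basic* if no nonzero $v$ with $vW=0$ satisfies $\operatorname{supp}\bar v\subseteq\operatorname{supp}\bar u$. The basic vectors lie in finitely many subspaces, on each of which $u\mapsto uW$ is injective. Hence the supremum $K_{\mathcal A}$ of $\|u\|/\|uW\|$ over nonzero basic vectors is finite.

3. In Lemma 5, decompose $(\bar z,1)$ in the subspace $\{(\bar y,t):yW=t\,zW\}$. The summands with $t>0$ are basic. For each resulting summand $d$ and each $a\in\mathcal A$, the number $\langle a,p'+d\rangle$ lies between $\langle a,p'\rangle$ and $\langle a,p\rangle$. Thus $p'+d\in\mathcal P_\ell$ whenever $p,p'\in\mathcal P_\ell$.

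4. Use (4) with $C_\ell$ and the constrained optimal output distribution. First-order optimality gives $E\ge0$ on $\mathcal P_\ell$ (see [4]). In particular, letters of infinite divergence are unused by every feasible distribution, and all summands vanish on them.

The rest of the argument is unchanged. It gives $\alpha=(2K_{\mathcal A}^2+2/\delta_{\mathcal A})^{-1}$, which does not involve $\ell$. ∎

## References

[1] M. X. Cao and M. Tomamichel, "Comments on 'Channel coding rate in the finite blocklength regime': On the quadratic decaying property of the information rate function," arXiv:2208.12945.

[2] V. Strassen, "Asymptotische Abschätzungen in Shannons Informationstheorie," in *Trans. Third Prague Conf. Inf. Theory*, 1962.

[3] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[4] H.-C. Cheng and B. Nakiboğlu, "The mutual information in the vicinity of capacity-achieving input distributions," arXiv:2304.14219.

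[5] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.

[6] A. Beck and S. Shtern, "Linearly convergent away-step conditional gradient for non-strongly convex functions," *Math. Program.*, vol. 164, 2017.

[7] W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos, "Sensitivity theorems in integer linear programming," *Math. Program.*, vol. 34, 1986.

[8] N. I. Feldman, "An improvement of the estimate of a linear form in the logarithms of algebraic numbers," *Mat. Sb.*, vol. 77, 1968.

[9] E. M. Matveev, "An explicit lower bound for a homogeneous rational linear form in the logarithms of algebraic numbers. II," *Izv. Math.*, vol. 64, 2000.

[10] K. Etessami, A. Stewart, and M. Yannakakis, "A note on the complexity of comparing succinctly represented integers, with an application to maximum probability parsing," arXiv:1304.5429.

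[11] H. Boche, R. F. Schaefer, and H. V. Poor, "Algorithmic computability and approximability of capacity-achieving input distributions," arXiv:2202.12617.

[12] R. T. Rockafellar, "The elementary vectors of a subspace of $R^N$," in *Combinatorial Mathematics and Its Applications*, Univ. North Carolina Press, 1969.

[13] A. Frank and É. Tardos, "An application of simultaneous Diophantine approximation in combinatorial optimization," *Combinatorica*, vol. 7, 1987.

[14] A. K. Lenstra, H. W. Lenstra, and L. Lovász, "Factoring polynomials with rational coefficients," *Math. Ann.*, vol. 261, 1982.

[15] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
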